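# Local Updates over Distributed Features Can Cost Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

FedBCD (Liu et al., 2019) lets $K$ parties that hold different features of the same users take $Q$ gradient steps of size $\eta$ between communications. Its convergence guarantee concerns the training loss. We determine its worst-case test error on smooth convex losses without explicit regularization. With $N$ samples, $Q=1$ and early stopping, the excess risk is $O(1/\sqrt N)$. For every $Q\ge2$, with full batches and $\eta Q$ held constant as in the recommended tuning, it is $\Theta(\min\{1,\ln K/\ln N\})$, even if an oracle chooses the stopping time and the averaging weights. One extra local step thus raises the sample complexity from $O(\varepsilon^{-2})$ to $K^{\Theta(1/\varepsilon)}$. More generally, we give upper and lower bounds that match up to absolute constants for all $N$, $K$, $Q\ge2$ and $\eta Q\le1$. The lower bound extends to mini-batches.

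## 1 Introduction

Organizations that serve the same users often record different attributes of them and cannot pool their records. They can still train one model, with each party keeping the parameters attached to its own features. Every gradient then requires an exchange of messages. To make exchanges rarer, Liu et al. [1] proposed Federated Stochastic Block Coordinate Descent (FedBCD), in which each party takes $Q$ steps on its own block while treating the other blocks as frozen.

They show that $R$ rounds bring the average squared gradient of the training loss to $O(1/R)$ when $Q$ and the batch size equal $R$ and $\eta Q$ is constant. They also describe the resulting model as performing as well as a centrally trained one. For $Q=1$, called FedSGD, this holds because the iterates are those of centralized SGD. On smooth convex losses those iterates also have small test error, in any dimension [2].

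In this paper we ask how far the guarantee of [1] can be extended to test error when $Q\ge2$. We answer the question up to constant factors for full batches, the case in which the bound of [1] is strongest. The table lists the main consequences.

| Method | Worst-case excess risk | Rounds |
|---|---|---|
| FedSGD | $O(N^{-1/2})$ | $O(\sqrt N)$ |
| FedBCD, $Q\ge2$, $\eta Q$ constant | $\Theta(\min\{1,\ln K/\ln N\})$ | best possible stopping time |
| FedBCD, $Q\ge2$, $\eta Q$ reduced to match FedSGD | $O(N^{-1/2})$ | $\Theta(N^{3/4}\sqrt{\ln N})$ |

The training loss converges in our examples. The failure arises because stale information lets the parties amplify the influence of a single sample by a constant factor, or by a power of $K$, in a bounded number of rounds. They soon identify the whole training set and move to a model that fits it and fails on new samples.

## 2 Related Work

**Local updates.** Analyses of local updates over distributed features, such as [1, 3], bound the training error. Chen, Luo and Zhang [4] prove round lower bounds for the training problem under a linear-span restriction. The effect of local updates on generalization, implicit bias and fixed points has been studied for sample-partitioned data [5, 6, 7], where each client updates the whole model. We know of no earlier lower bound on the test error of FedBCD.

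**Generalization in convex learning.** Hardt, Recht and Singer [2] prove that gradient steps on smooth convex losses are stable, and we use their argument in our upper bounds. Empirical risk minimizers can overfit in high dimension [8], even for smooth losses [9]. The penalty term in our example adapts Feldman's construction [9].

Gradient descent and multi-pass SGD can overfit on *nonsmooth* convex losses [10, 11, 12, 13]. From [11, 12] we borrow the plan of recording the sample in the iterate and decoding it with a data-independent term. Their decoders rely on nonsmoothness, which by [2] is unavoidable for gradient descent at these time scales.

For smooth losses, Attia and Koren [14] show that Nesterov's method is exponentially unstable, which does not by itself bound the test error from below. Schliserman, Vansover-Hager and Koren [15] show that sharpness-aware methods can overfit. Our new ingredient is a decoder inside a smooth convex loss that is driven by staleness alone. It yields a rate that is tight jointly in the sample size, the step size and the number of parties.

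## 3 Problem Definition

Party $k\in[K]$ owns the block $\theta_k$ of $\Theta=[\theta_1;\dots;\theta_K]$. The samples $z_1,\dots,z_N$ are independent and identically distributed. We use the general loss of [1, Eq. (1)] with no explicit regularizer. The training loss, population loss and excess risk are

$$\mathcal L(\Theta)=\frac1N\sum_{i=1}^N f(\Theta;z_i),\qquad F(\Theta)=\mathbb E_z f(\Theta;z),\qquad \mathcal E(\Theta)=F(\Theta)-\min F .$$

Training starts at $\Theta^0=0$. A problem, of any finite dimension, is *admissible* if it satisfies the following normalized assumptions.

**A1: Smooth Convex Loss.** Each $f(\cdot\,;z)$ is convex and has a $1$-Lipschitz gradient.

**A2: Bounded Noise.** $\|\nabla f(\Theta;z)-\nabla f(\Theta;z')\|\le1$ for all $\Theta,z,z'$.

**A3: Bounded Level Set.** The set $\{\Theta:F(\Theta)\le F(0)\}$ has diameter at most $1$.

A3 is customary for block coordinate methods [16]. We write $\Theta^\star$ for a minimizer of $F$.

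As in [1], the sample is split in advance into $B$ batches of size $S=N/B$. In each round one batch $\mathcal S$ is drawn uniformly and independently, and $\mathcal L_{\mathcal S}$ denotes its average loss. Full-batch training is the case $B=1$.

## 4 The FedSGD Baseline

FedSGD iterates $\Theta^{r+1}=\Theta^r-\tau\nabla\mathcal L_{\mathcal S}(\Theta^r)$. The following bound is standard, and Appendix B.1 recalls its proof.

**Proposition 1.** *On an admissible problem with $\tau\le1/2$, the average of $\Theta^0,\dots,\Theta^{R-1}$ has expected excess risk at most*

$$\frac1{2\tau R}+\frac\tau S+\frac{\tau R}N .$$

Thus $O(\sqrt N)$ rounds give excess risk $O(N^{-1/2})$ for every batch size $S\ge\sqrt N$.

## 5 The FedBCD Algorithm

We study the parallel algorithm analyzed in [1]. In round $r$, each party starts from its block of $\Theta^r$ and repeats the following step $Q$ times with the same batch:

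$$\theta_k\leftarrow\theta_k-\eta\,\nabla_k\mathcal L_{\mathcal S}(\theta^r_1,\dots,\theta^r_{k-1},\theta_k,\theta^r_{k+1},\dots,\theta^r_K).$$

The $K$ results form $\Theta^{r+1}$. We put $\tau=\eta Q$ and assume $\tau\le1$. Under A1, the step-size condition of [1, Theorem 2] holds whenever $\tau\le(2K+6)^{-1/2}$. The tunings suggested in [1] keep $\tau$ constant.

After its first local step, every party sees itself ahead of all the others. The $K$ partial gradients are therefore evaluated at $K$ different points. Together they need not form the gradient of any function, and a round can expand distances by a factor $1+\Theta(\tau\sqrt K)$. A perturbation of size $1/N$ can then become macroscopic once $\tau r$ reaches the order of

$$\Lambda=1+\frac{\tau\ln N}{\ln(1+\tau\sqrt K)} .$$

With mini-batches, every batch must also be seen once, which leads to $\Lambda_B=\Lambda+\tau B\ln B$.

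## 6 Generalization Analysis

Below, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. The proofs are in the Supplementary Materials.

**Theorem 1.** *Let $K,Q,N\ge2$, let $B$ divide $N$, and let $1/N\le\tau\le1$. For each statement below there is an admissible problem, with $O(N\ln^2N)$ parameters per party, on which the statement holds for every training set with probability at least $0.99$ over the batch draws.*

*(a) Every point $\Theta$ in the convex hull of $\{\Theta^r:r\ge0\}$ satisfies*

$$\mathcal E(\Theta)\ge c\,\tau^2\ln\Big(1+\frac1{\tau^2\Lambda_B}\Big).$$

*(b) For all $R\ge C\Lambda_B/\tau$, both $\Theta^R$ and the average of $\Theta^0,\dots,\Theta^{R-1}$ have excess risk at least $c\tau^2$.*

For full batches, part (a) and the usual sampling error account for the entire risk.

**Theorem 2.** *Let $K,Q,N\ge2$, $B=1$ and $0<\tau\le1$, and put*

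$$\varepsilon^\star=\frac1{\sqrt N}+\tau^2\ln\Big(1+\frac1{\tau^2\Lambda}\Big).$$

*(a) There is a round $R\le(\Lambda+\sqrt N)/\tau$, depending only on $N,K,\tau$, such that $\mathbb E\,\mathcal E(\Theta^R)\le C\varepsilon^\star$ on every admissible problem.*

*(b) On some admissible problem, $\mathbb E\inf_\Theta\mathcal E(\Theta)\ge c\,\varepsilon^\star$, where $\Theta$ ranges over the convex hull of all iterates.*

*Remark 1.* For fixed $\tau$ we have $\varepsilon^\star=\Theta(\min\{1,\ln K/\ln N\})$. Reaching a small risk $\varepsilon$ therefore takes $K^{\Theta(1/\varepsilon)}$ samples. If $K\ge N^{\alpha}$ for a fixed $\alpha>0$, no stopping rule makes the worst-case risk tend to zero. The risk of FedSGD does not depend on $K$.

*Remark 2.* Since $1\le\Lambda\le1+2\ln N$, we have $\varepsilon^\star=O(N^{-1/2})$ exactly when $\tau=O(N^{-1/4}(\ln N)^{-1/2})$. Also, $R$ rounds leave a worst-case error of $c/(1+\tau R)$ (Appendix B.3). Full-batch FedBCD therefore needs $\Theta(N^{3/4}\sqrt{\ln N})$ rounds to match the centralized rate. At equal worst-case test error, local updates increase communication.

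*Remark 3.* Consider the tuning $S=Q=R$ of [1], with a fixed $\tau\le1/2$. Let $R$ be a sufficiently large constant times $\sqrt{N\ln N}$. Theorem 1(b) gives excess risk $\Omega(1)$. FedSGD with step size $\tau$, the same batches and the same number of rounds has excess risk $O(\sqrt{\ln N/N})$.

*Remark 4.* These results are consistent with the training guarantee of [1]. The losses in Theorem 1 are nonnegative and at most $1$ at the origin. For $B=1$, Lemma 6 therefore gives $\frac1R\sum_{r<R}\|\nabla\mathcal L(\Theta^r)\|^2\le8/(3\tau R)$.

## 7 Conclusions and Future Work

The training guarantee of FedBCD does not extend to test error at the recommended step sizes. We determined the worst-case loss up to constants for full batches, and proved a lower bound for all batch sizes.

The results concern regularization by early stopping. With a suitable ridge term, full-batch FedBCD converges to the regularized empirical minimizer, which generalizes [8]. Our examples use the general loss of [1] rather than its scalar linear model, and their dimension grows with $N$. We leave open a matching upper bound for mini-batches and the rate of the sequential variant of FedBCD.

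---

# Supplementary Materials

Replacing $f$ by $\beta^{-2}f(\beta\,\cdot\,;z)$ with $\beta\ge1$ preserves A1 and A2. It divides the iterates and the diameter in A3 by $\beta$, and all excess risks by $\beta^2$. In the lower bounds it therefore suffices to bound that diameter by an absolute constant.

## A Proof of Theorem 1

Let $\rho=2000$ and $T_i=C_0\rho^i\Lambda_B$ for $i\ge0$, where the absolute constant $C_0\ge1000$ is chosen below. The *time* of the iterate $\Theta^r$, and of the round that starts from it, is $\tau r$.

**Proposition 2.** *Let $n\ge1$ be an integer with $\rho^{n-1}\le N$ and $\tau^2n\le1$. Call an iterate late if its time is at least $T_n/4$. There is an admissible problem with $O(N\ln^2N)$ parameters per party on which the following holds for every training set, with probability at least $0.99$. A convex combination of iterates has excess risk at least $c\tau^2n$ if at least half of its weight is on late iterates, and at least $c/(nT_n)$ otherwise.*

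Theorem 1(b) is the case $n=1$. For part (a), put $X=1/(\tau^2\Lambda_B)\le\tau^{-2}\le N^2$.

- If $X<\rho^3$, take $n=1$. The bound is $c\tau^2\min\{1,X\}\ge c\tau^2\ln(1+X)$.
- Otherwise take $n=\lfloor\frac13\log_\rho X\rfloor$. Then $n^2\rho^n\le\rho^{3n}\le X$, so both conditions on $n$ hold. Moreover $1/(nT_n)\ge\tau^2n/C_0$ and $n\ge c\ln(1+X)$.

It remains to prove Proposition 2.

### A.1 The construction

Let $z$ be uniform on $[M]$, where $M=2N$, and let $V=\{z_1,\dots,z_N\}$. Every party has a block of the same shape, $\theta_k=(s_k,m_k,a_k,w_k)$.

- The *clocks* $s_k\in\mathbb R^n$ advance steadily and create a lead during local updates.
- The *memory* $m_k\in\mathbb R^M$ records which samples have appeared.
- The *registers* $a_k$ assemble a codeword for $V$.
- The *output* $w_k$ moves along that codeword.

For a block or any part of it, write

$$\bar\theta=\frac1K\sum_j\theta_j,\qquad \tilde\theta_k=\theta_k-\bar\theta,\qquad \theta_{-k}=\frac1{K-1}\sum_{j\ne k}\theta_j .$$

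**Parameters.** Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $J(x)=\psi(\|x\|^2)\,x$, which is the identity on the unit ball. Put $\mu=1/100$. Lemma 1 will fix a constant $\kappa\le\mu$ that depends only on $\psi$. Set

$$\nu=\frac\kappa4,\quad \nu_0=T_n^{-1/2},\quad \ell=\frac1{\sqrt{nK}},\quad \gamma_i=\frac\ell{T_i},\quad A_i=\tau\gamma_i,\quad \omega=\kappa\tau\ell,$$

$$b=\Big\lceil(1+\tau\sqrt K)^{1/2}\Big\rceil\ge2,\qquad \xi=\frac{\nu\sqrt K}{b^2}.$$

Let $D$ be the least integer with $b^{D-2}\ge8NT_n^{3/2}/\mu$. For large $C_0$,

$$\frac\nu8\le\xi\le\frac\nu\tau,\qquad \frac{16D}{\kappa\xi}\le T_0. \tag{1}$$

To check this, put $y=\tau\sqrt K$. The bounds on $\xi$ follow from $1+y\le b^2\le4(1+y)$. Treating $y\le1$ and $y>1$ separately gives

$$\frac1{\xi\ln b}\le\frac{4\tau(1+y)}{\nu y\ln b}\le\frac{C\tau}{\ln(1+y)} .$$

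Since $T_n\le2\rho C_0N^3$, we have $D\le3+C\ln C_0\ln N/\ln b$. Hence $D/\xi\le C\Lambda\ln C_0$ with $C$ independent of $C_0$, and (1) follows.

**Trees.** Take $n$ copies $\mathcal T_1,\dots,\mathcal T_n$ of the following tree. Its nodes $v$ at level $l\in\{0,\dots,D\}$ correspond to the consecutive intervals $I_v$ of length $b^l$ that partition $[M]$, the last of which may be shorter. Edges join nested intervals at adjacent levels. There is one root, and each node has at most $b$ children.

For $v\in\mathcal T_i$ at level $l$, put $A_v=A_ib^{l-D}$. Level $l$ has at most $b^{D-l}$ nodes, so

$$\sum_{v\in\mathcal T_i}A_v^2\le2A_i^2. \tag{2}$$

For each non-leaf $v$, choose unit vectors $\mathbf c_v(U)$, indexed by $U\subseteq I_v$, whose pairwise inner products have absolute value at most $1/1000$. Normalized random sign vectors achieve this in dimension $O(|I_v|)$, by Hoeffding's inequality and a union bound. All roots use the same code $\mathbf c(U)$, and $w_k$ lies in its space.

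The vector $a_k$ consists of one register $a_{k,v}$, in the space of $\mathbf c_v$, for each *inner* node $v$, meaning a node that is neither a root nor a leaf. Each block thus has dimension $O(nDM)=O(N\ln^2N)$. For uniform notation, we also write $a_{k,v}=w_k$ at a root and $a_{k,v}=(\nu_0/\nu)\,m_{k,z}$ at a leaf with $I_v=\{z\}$.

**Reading and writing.** Party $k$ reads a non-root node from the other parties' copies, through

$$x_{k,v}=\xi\,a_{-k,v}/A_v .$$

At an inner node, let $\pi_{v,U}(x)=\psi(16\|x-\mathbf c_v(U)\|^2)$. These functions have disjoint supports, and $\pi_{v,U}=1$ within distance $1/4$ of $\mathbf c_v(U)$. At a leaf, let $\pi_{v,\emptyset}=\psi$ and $\pi_{v,I_v}=1-\psi$. The *target* of a non-leaf node is

$$Y_{k,v}=\sum_{U\subseteq I_v}\mathbf c_v(U)\prod_{u\text{ child of }v}\pi_{u,U\cap I_u}(x_{k,u}).$$

It has norm at most $1$. Put $Z_{k,v}=Y_{k,v}-J(x_{k,v})$ at inner nodes and $Z_{k,v}=Y_{k,v}$ at roots. Neither vector depends on $\theta_k$.

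With $\|\tilde s\|^2=\sum_j\|\tilde s_j\|^2$, define the *gates* and the coupling term by

$$\Gamma_{ik}=\Big(1-\psi\Big(\frac{20\,\tilde s_{k,i}}{A_i}\Big)\Big)\,\psi\Big(\frac{\|\tilde s\|^2}{4A_i^2}\Big),\qquad W_{ik}=\sum_{v\in\mathcal T_i\text{ non-leaf}}A_v^2\Big\langle J\Big(\frac{\tilde a_{k,v}}{A_v}\Big),Z_{k,v}\Big\rangle,$$

$$P_k=-\kappa\sum_{i=1}^n\Gamma_{ik}W_{ik},\qquad P=\sum_{k=1}^KP_k .$$

On the closed support of $\Gamma_{ik}$,

$$A_i/20\le\tilde s_{k,i}\le\|\tilde s\|\le\sqrt8\,A_i. \tag{3}$$

Since $A_i/A_{i+1}=2000$, any point lies in these supports for at most one $i$ and at most $3200$ values of $k$. Also, $P$ vanishes near every point at which the parties' clocks agree.

**The loss.** Define a seminorm by

$$\|\Theta\|_\circ^2=\sum_k\Big(\|\tilde s_k\|^2+\|\tilde a_k\|^2+\|\tilde w_k\|^2+\nu^2\|a_k\|^2+\nu_0^2\|m_k\|^2\Big)\le2\|\Theta\|^2 .$$

We need four more objects.

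- The point $\Theta_z$ has $m_k=e_z/\sqrt K$ for all $k$, where $e_z$ is a standard basis vector. Its other coordinates are zero.
- The function $\phi_i$ is given by $\phi_i(\ell)=0$ and $\phi_i'(s)=-\min\{\gamma_i,\mu(\ell-s)_+\}$.
- The set $\mathcal C_z$ is $\{w:\langle w,\mathbf c(U)\rangle\le n\omega/200\text{ for all }U\not\ni z\}$.
- The Huber function $\mathrm{hub}(x)$ equals $x^2/2$ on $[0,1]$ and $x-1/2$ for $x\ge1$.

The loss is

$$\begin{aligned}f(\Theta;z)={}&\sum_{k,i}\phi_i(s_{k,i})+\frac\mu2\|\Theta-\Theta_z\|_\circ^2+P(\Theta)\\&+\mu\,\mathrm{hub}\big(\sqrt K\,\mathrm{dist}(\bar w,\mathcal C_z)\big)+\frac\mu2(\|\Theta\|-3)_+^2 .\end{aligned} \tag{4}$$

### A.2 The problem is admissible

**Lemma 1.** *There is $C_1\ge1$, depending only on $\psi$, such that for all $\Theta$ and all directions $E$,*

$$|E^{\mathsf T}\nabla^2P(\Theta)E|\le C_1\kappa\|E\|_\circ^2,\qquad \Big|\frac{\partial P_k}{\partial s_{k,i}}\Big|\le C_1\kappa\,|\tilde s_{k,i}| .$$

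*Proof.* Fix $i$ and $k$, and let dots denote derivatives along $E$. The constants in this proof depend only on $\psi$.

At every non-root node, $\sum_U\pi_{u,U}\le1$. The sums over $U$ of the operator norms of the first and second derivatives of $\pi_{u,U}$ are at most $C$. The sum over $U\subseteq I_v$ in $Y_{k,v}$ ranges independently over the children's subsets, so the product rule gives

$$\|\dot Y_{k,v}\|\le C\sum_u\|\dot x_{k,u}\|,\qquad \|\ddot Y_{k,v}\|\le C\Big(\sum_u\|\dot x_{k,u}\|\Big)^2 .$$

Here $u$ runs over at most $b$ children, each with $A_u=A_v/b$. Since $b^{3/2}\xi\le\nu\sqrt K$,

$$\sum_u\|\dot x_{k,u}\|\le\frac{\nu\sqrt K}{A_v}\Big(\sum_u\|\dot a_{-k,u}\|^2\Big)^{1/2}.$$

Define $\delta_v^2=\|\dot{\tilde a}_{k,v}\|^2+\nu^2K\sum_u\|\dot a_{-k,u}\|^2$, where the sum now also includes $u=v$ if $v$ is inner. The map $J$ and its first two derivatives are bounded independently of the dimension. Hence the summand of $W_{ik}$ at $v$ and its first two derivatives are bounded by $CA_v^2$, $CA_v\delta_v$ and $C\delta_v^2$, respectively.

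Each node occurs in at most two of the sums defining the $\delta_v$, and $K\|\dot a_{-k,u}\|^2\le2\sum_j\|\dot a_{j,u}\|^2$. So $\sum_v\delta_v^2\le4\|E\|_\circ^2$. By (2) and Cauchy–Schwarz,

$$|W_{ik}|\le CA_i^2,\qquad |\dot W_{ik}|\le CA_i\|E\|_\circ,\qquad |\ddot W_{ik}|\le C\|E\|_\circ^2 .$$

The gates satisfy $0\le\Gamma_{ik}\le1$, $|\dot\Gamma_{ik}|\le C\|E\|_\circ/A_i$ and $|\ddot\Gamma_{ik}|\le C\|E\|_\circ^2/A_i^2$. The product rule and the bounded overlap of the supports prove the first claim.

For the second claim, note that $W_{i'k}$ does not depend on the clocks. Differentiating the second factor of $\Gamma_{i'k}$ in $s_{k,i}$ gives at most $C|\tilde s_{k,i}|/A_{i'}^2$. The first factor contributes only if $i'=i$ and $\tilde s_{k,i}\ge A_i/20$, and it then obeys the same bound. At most one $i'$ contributes, and $|W_{i'k}|\le CA_{i'}^2$. ∎

Fix $\kappa=\mu/C_1$. The sum of the second and third terms of (4) is then convex and $4\mu$-smooth. Its value and gradient vanish at $\Theta_z$, so it is nonnegative.

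Each of the other three terms is nonnegative, convex and $\mu$-smooth. For the penalty, this holds because $\mathrm{hub}\circ\mathrm{dist}$ is the Moreau envelope of the distance to a convex set, and $\Theta\mapsto\sqrt K\bar w$ has norm $1$. This proves A1.

Gradients for different $z$ differ by at most $2\mu+\sqrt2\mu\nu_0^2$, which proves A2. Finally, $f(0;z)\le1$. The last term of (4) therefore confines the level set in A3 to the ball of radius $18$.

### A.3 The trajectory

We first run FedBCD without the last two terms of (4). In A.4 we check that restoring them changes nothing.

Assume that every batch is drawn before time $T_0$. This is certain if $B=1$. Otherwise it fails with probability at most $Be^{-C_0\ln B}<0.01$.

The loss is invariant under permuting the parties, so all blocks agree at the start of every round. Fix a party $k$, and let $d^j$ be its displacement after $j$ local steps. At the point it then sees,

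$$\tilde\theta_k=(1-1/K)\,d^j,\qquad \tilde\theta_{k'}=-d^j/K\quad(k'\ne k).$$

The readings $x_v=x_{k,v}$ and targets $Y_v=Y_{k,v}$ stay fixed during the round. Write $\Gamma_i^j$ for the value of $\Gamma_{ik}$ after $j$ steps, and put $\kappa'=\kappa(1-1/K)\in[\kappa/2,\kappa]$.

**Lemma 2 (Clocks).** *Let $u_i=|\phi_i'(s_{k,i})|$ at the start of a round.*

*(i) Each local step advances clock $i$ by between $0.9\eta u_i$ and $1.1\eta u_i$. The clocks stay in $[0,\ell]$. For $k'\ne k$, the function $P_{k'}$ vanishes near every point that party $k$ visits.*

*(ii) There is a round time $t_i\in[0.8T_i,1.2T_i]$ with the following properties. In rounds with time in $[2T_{i-1},t_i)$, we have $\Gamma_i^j=1$ for at least half of the indices $j\in\{0,\dots,Q-1\}$. In rounds with time at least $t_i+T_0$, we have $\Gamma_i^j=0$ for all $j$.*

*Proof.* (i) Use induction on the local steps. So far each clock $i$ has advanced by some $\sigma\in[0,1.1\tau u_i]$. Thus $\tilde s_{k'}\le0$ coordinatewise, and $P_{k'}$ vanishes nearby by (3).

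The partial derivative in $s_{k,i}$ differs from $-u_i$ by at most $3\mu\sigma\le0.1u_i$. Indeed, each of the first three terms of (4) accounts for at most $\mu\sigma$, the third by Lemma 1. This completes the induction. Since $u_i\le\mu(\ell-s_{k,i})$, the clock never passes $\ell$.

(ii) Let $t_i$ be the time of the first round with $u_i<\gamma_i$. We have $u_i=\gamma_i$ whenever $s_{k,i}\le0.9\ell$, because $\mu T_i\ge10$. Part (i) then gives $0.8T_i\le t_i\le1.2T_i$. At times $t\ge t_i$ it gives

$$u_i\le\gamma_ie^{-0.9\mu(t-t_i)} .$$

From time $t_i+T_0$ on, $u_i<\gamma_i/22$. Hence $\tilde s_{k,i}<A_i/20$, and the gate is zero.

Now consider a time in $[2T_{i-1},t_i)$. The faster clocks satisfy

$$\sum_{i'<i}u_{i'}^2\le2\gamma_i^2\rho^{2(i-1)}e^{-1.4\mu T_0\rho^{i-1}}\le\gamma_i^2 .$$

The remaining clocks satisfy $\sum_{i'\ge i}u_{i'}^2\le2\gamma_i^2$. So $\|\tilde s\|^2\le1.21\cdot3A_i^2<4A_i^2$, and the second factor of the gate equals $1$.

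For $j\ge Q/4$ we have $\tilde s_{k,i}\ge0.45A_i\,j/Q\ge A_i/10$, so the first factor also equals $1$. At least half of the indices satisfy $j\ge Q/4$. This is the only use of $Q\ge2$. ∎

**Lemma 3 (Decoding).** *At every inner node $v$, we always have $\|x_v\|\le1$ and $\|d_v^j\|<A_v$. In every round with time in $[3T_{i-1},t_i)$, the target at the root of $\mathcal T_i$ is $\mathbf c(V)$.*

*Proof.* Let $v\in\mathcal T_i$ be inner, and suppose $\|x_v\|\le1$ at the start of a round. While $\|d_v^j\|<A_v$, both occurrences of $J$ at $v$ act as the identity. Hence

$$d_v^{j+1}=(1-\eta\mu')d_v^j+\eta A_v\Big[\kappa'\Gamma_i^j(Y_v-x_v)-\frac{\mu\nu^2}{\xi}x_v\Big],$$

where $\mu'=\mu(1-1/K+\nu^2)\le2\mu$. By (1), $\|d_v^{j+1}\|\le\tau A_v(2\kappa+8\mu\nu)<A_v$. The recursion is therefore valid throughout the round. The next reading is

$$x_v^+=x_v+q(Y_v-x_v)-p\,x_v,\qquad 0\le q\le\kappa\xi\tau,\quad 0\le p\le\mu\nu^2\tau. \tag{5}$$

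Since $p+q\le1$, this is a convex combination of $x_v$, $Y_v$ and $0$. The first claim follows by induction on the rounds.

Next consider the memory. The function $P_k$ does not depend on $m_k$. So each local step moves $m_k$ a fraction $\eta\mu\nu_0^2$ of the way to the batch mean of $e_z/\sqrt K$. For $z\notin V$, the coordinate $m_{k,z}$ stays zero.

For $z\in V$, a round whose batch contains $z$ leaves this coordinate at least $\tau\mu\nu_0^2/(2N\sqrt K)$. It retains at least half of that value until time $2T_n$. At times in $[2T_0,2T_n]$, the corresponding leaf of $\mathcal T_i$ therefore reads at least

$$\frac{\nu_0\sqrt K\,b^{D-2}}{A_i}\cdot\frac{\tau\mu\nu_0^2}{4N\sqrt K}\ge2 .$$

Here we used $A_i\le\tau$ and the definition of $D$.

Call a non-root node $u$ *correct* if $\pi_{u,V\cap I_u}(x_u)=1$. All its other functions $\pi_{u,U}$ then vanish at $x_u$. We have shown that the leaves of $\mathcal T_i$ are correct throughout $[2T_{i-1},t_i)$.

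In this interval, Lemma 2 gives $q\ge\frac12(1-2\mu)\kappa'\xi\tau\ge\kappa\xi\tau/5$. By (1) and the choice of $\nu$, this implies $p\le q/8$. If all children of $v$ are correct, then $Y_v=\mathbf c_v(V\cap I_v)$, and (5) gives

$$\|x_v^+-Y_v\|-\tfrac18\le(1-q)\big(\|x_v-Y_v\|-\tfrac18\big).$$

The distance starts at no more than $2$. After $\lceil15/(\kappa\xi\tau)\rceil$ rounds, which take time at most $16/(\kappa\xi)$, it is at most $1/4$. It stays so until time $t_i$.

By induction on the level and (1), all non-root nodes are correct from time $2T_{i-1}+T_0\le3T_{i-1}$ until time $t_i$. ∎

**Lemma 4 (Output).** *At every iterate and every locally visited point, $\bar w$ and each party's output have the form $\alpha\,\mathbf c(V)+e$, where*

$$0\le\alpha\le1.2\,n\omega,\qquad \|e\|\le n\omega/400 .$$

*At late iterates we may take $\alpha\ge n\omega/25$.*

*Proof.* Let $Y_i$ be the root target of $\mathcal T_i$. We claim that the output displacement satisfies

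$$d_w^{j+1}=\big(1-\eta\mu(1-1/K)\big)d_w^j+\eta\kappa'\sum_i\Gamma_i^jA_iY_i .$$

It suffices to check that $\|d_w^j\|<A_i$ whenever $\Gamma_i^j\ne0$. The leads $\tilde s_{k,i'}$ do not decrease within a round. By (3), no gate with index $i'<i$ was therefore nonzero earlier in that round. At most one gate is nonzero at each step, so induction gives $\|d_w^j\|\le\kappa\tau A_i<A_i$.

Thus a round, or any initial part of it, adds $\sum_iq_iY_i$ with $0\le q_i\le\kappa\tau A_i$. By Lemma 2, a complete round with time in $[2T_{i-1},t_i)$ has $q_i\ge\kappa\tau A_i/5$. From time $t_i+T_0$ on, $q_i=0$. Note that $\kappa A_iT_i=\omega$.

By Lemma 3, the rounds with time in $[3T_{i-1},t_i)$ contribute a nonnegative multiple of $\mathbf c(V)$ through tree $i$. Its coefficient is at most $\kappa A_it_i\le1.2\omega$.

There are at most $5T_{i-1}/\tau$ other rounds with $q_i\ne0$. Their contribution has norm at most $5\omega/\rho=\omega/400$.

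Finally, at least $T_i/(5\tau)$ rounds have time in $[3T_{i-1},T_i/4)$. They precede every late iterate and contribute at least $\omega/25$ to $\alpha$. Summing over $i$ proves the lemma. ∎

### A.4 Proof of Proposition 2

**The omitted terms are inactive.** If $z\in V$ and $U\not\ni z$, then $U\ne V$. By Lemma 4, every visited point satisfies

$$\langle\bar w,\mathbf c(U)\rangle\le(0.0012+0.0025)\,n\omega<n\omega/200 .$$

So $\bar w\in\mathcal C_z$, and the penalty has zero gradient on every training sample.

Each of the four parts of $\Theta$, taken over all parties, has norm at most $1$:

- For the clocks this follows from $s_{k,i}\in[0,\ell]$.
- For the memory it follows from $\|m_k\|\le1/\sqrt K$.
- The outputs have norm at most $1.21\sqrt K\,n\omega=1.21\kappa\tau\sqrt n\le1$.
- By (1), (2) and Lemma 3, the registers have norm at most $2(1+8/\nu)/T_1$, which is at most $1$ for large $C_0$.

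Thus $\|\Theta\|\le2$, and the last term of (4) also has zero gradient. The trajectory of A.3 is therefore the trajectory of FedBCD on the full loss.

**The excess risk.** Let $\Theta$ be a convex combination of iterates. All its blocks equal some $(s,m,a,w)$. Compare it with the point $\Theta'$ whose blocks are $(\ell\mathbf 1,m,0,0)$. Both $P$ and the last term of (4) vanish at the two points, and their memory terms agree. Hence

$$\mathcal E(\Theta)\ge F(\Theta)-F(\Theta')\ge K\phi_n(s_n)+\mu\,\mathbb E_z\,\mathrm{hub}\big(\sqrt K\,\mathrm{dist}(w,\mathcal C_z)\big),$$

where $s_n$ is the common value of the last clock.

Suppose at least half of the weight is on late iterates. Then $\langle w,\mathbf c(V)\rangle\ge(1/50-1/400)\,n\omega$. For $z\notin V$, the set $V$ indexes one of the constraints of $\mathcal C_z$. Therefore

$$\sqrt K\,\mathrm{dist}(w,\mathcal C_z)\ge\sqrt K\,n\omega/100=\kappa\tau\sqrt n/100 .$$

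A fresh sample lies outside $V$ with probability at least $1/2$. So $\mathcal E(\Theta)\ge c\tau^2n$.

Otherwise, more than half of the weight is on iterates with time below $T_n/4$. Their last clock is at most $0.275\ell$, so $s_n\le0.64\ell$. The slope of $\phi_n$ is $-\gamma_n$ up to $0.9\ell$, and so

$$K\phi_n(s_n)\ge K\gamma_n\ell/4=1/(4nT_n).$$

This proves Proposition 2, and with it Theorem 1. ∎

## B Proof of Theorem 2

We use the following standard facts. Let $g$ be convex and $1$-smooth, let $0<h\le1$, and write $x^+=x-h\nabla g(x)$. Then

$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac12\|\nabla g(x)-\nabla g(y)\|^2, \tag{6}$$

$$\|x^+-y^+\|^2\le\|x-y\|^2-h\|\nabla g(x)-\nabla g(y)\|^2, \tag{7}$$

$$g(x^+)\le g(x)-\tfrac h2\|\nabla g(x)\|^2,\qquad \|x^+-y\|^2\le\|x-y\|^2-2h\big(g(x^+)-g(y)\big). \tag{8}$$

By A2, $f(\cdot\,;z)-F$ is $1$-Lipschitz. In particular, $\mathbb E\|\nabla\mathcal L(\Theta)-\nabla F(\Theta)\|^2\le1/N$ at each deterministic $\Theta$.

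### B.1 Two lemmas and Proposition 1

**Lemma 5 (Stability, after [2]).** *Run $R$ rounds of FedSGD with $\tau\le1$ from a deterministic point. Any convex combination $X$ of the iterates with fixed weights satisfies $\mathbb E[F(X)-\mathcal L(X)]\le\tau R/N$.*

*Proof.* Let $X^{(i)}$ be the output when $z_i$ is replaced by an independent copy and the batch draws are kept. By (7) and A2, the distance between the two runs grows only when the batch containing $i$ is drawn, and then by at most $\tau/S$. Hence $\mathbb E\|X-X^{(i)}\|\le\tau R/N$.

The function $F-f(\cdot\,;z_i)$ is $1$-Lipschitz and has mean zero at $X^{(i)}$. Averaging over $i$ finishes the proof. ∎

*Proof of Proposition 1.* Put $g=\nabla\mathcal L_{\mathcal S}(\Theta^r)$ and $g^\star=\nabla\mathcal L_{\mathcal S}(\Theta^\star)$. Use (6), the bound $\|g\|^2\le2\|g-g^\star\|^2+2\|g^\star\|^2$, and $\tau\le1/2$. They give

$$\|\Theta^{r+1}-\Theta^\star\|^2\le\|\Theta^r-\Theta^\star\|^2-2\tau\big(\mathcal L_{\mathcal S}(\Theta^r)-\mathcal L_{\mathcal S}(\Theta^\star)\big)+2\tau^2\|g^\star\|^2 .$$

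Take expectations, using $\mathbb E\|g^\star\|^2\le1/S$, and sum over $r$. Convexity and Lemma 5 give the claim. ∎

**Lemma 6 (One round).** *A round of FedBCD on a convex $1$-smooth function $g$ maps $\Theta$ to $\Theta-\tau(\nabla g(\Theta)+e)$, where $\|e\|\le\frac\tau2\|\nabla g(\Theta)\|$. It decreases $g$ by at least $\frac{3\tau}8\|\nabla g(\Theta)\|^2$.*

*Proof.* By (7), the lengths of a party's local steps do not increase. After $j$ steps, its local gradient therefore differs from $\nabla_kg(\Theta)$ by at most $j\eta\|\nabla_kg(\Theta)\|$. Averaging over $j$ and summing squares over $k$ bounds $e$. By smoothness and $\tau\le1$, the change in $g$ is at most

$$-\tau\langle\nabla g,\nabla g+e\rangle+\tfrac\tau2\|\nabla g+e\|^2=-\tfrac\tau2\big(\|\nabla g\|^2-\|e\|^2\big)\le-\tfrac{3\tau}8\|\nabla g\|^2 .$$

This is the stated decrease. ∎

### B.2 The upper bound

**First phase: comparison with the population run.** Let $\bar\Theta^r$ be the deterministic iterates of FedBCD applied to $F$. By Lemma 6 they stay in the level set of A3, so $\mathcal E(\bar\Theta^r)\le\|\nabla F(\bar\Theta^r)\|$. Each round thus reduces $\mathcal E$ by at least $\frac{3\tau}8\mathcal E^2$. Since $\mathcal E(0)\le1/2$,

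$$\mathcal E(\bar\Theta^r)\le\frac3{1+\tau r}. \tag{9}$$

Let $\delta_r=(\mathbb E\|\Theta^r-\bar\Theta^r\|^2)^{1/2}$. Let $d^j$ and $\bar d^j$ be party $k$'s displacements in the two runs, padded with zeros. Applying (7) within block $k$, and then smoothness, gives

$$\|d^{j+1}-\bar d^{j+1}\|\le\|d^j-\bar d^j\|+\eta\|\Theta^r-\bar\Theta^r\|+\eta\|(\nabla\mathcal L-\nabla F)(\bar\Theta^r+\bar d^j)\| .$$

The last point is deterministic, so $d^Q-\bar d^Q$ has root mean square norm at most $\tau(\delta_r+N^{-1/2})$. Combining the $K$ blocks,

$$\delta_{r+1}+N^{-1/2}\le(1+\tau\sqrt K)(\delta_r+N^{-1/2}).$$

Set $r_0=\lfloor\ln N/(4\ln(1+\tau\sqrt K))\rfloor$ and $t_0=1+\tau r_0$. Then $\delta_{r_0}^2\le N^{-1/2}$ and $\Lambda/5\le t_0\le\Lambda$.

**Second phase: comparison with gradient descent.** Let $t_j=t_0+\tau j$ and $t_\star=\min\{\sqrt N,\tau^{-2}\}$. Let $m$ be the largest integer $j\ge0$ with $t_j\le t_\star$, or $0$ if there is none. Then $\tau m\le t_\star$ and $t_m\ge\max\{t_0,t_\star/2\}$. We stop at $R=r_0+m\le(\Lambda+\sqrt N)/\tau$.

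Define $X^0=\bar\Theta^{r_0}$ and $X^{j+1}=X^j-\tau g_j$, where $g_j=\nabla\mathcal L(X^j)$. By (8), the quantity

$$\Phi_j=2t_j\big(\mathcal L(X^j)-\mathcal L(\Theta^\star)\big)+\|X^j-\Theta^\star\|^2$$

satisfies $\Phi_{j+1}\le\Phi_j-\tau t_j\|g_j\|^2$. By (9) and A3, $\mathbb E\Phi_0\le7$. Since $X^0$ is deterministic, Lemma 5 gives

$$\mathbb E\,\mathcal E(X^m)\le\frac7{2t_m}+\frac1{\sqrt N}. \tag{10}$$

Convexity and completing the square give $\Phi_m\ge-t_m^2\|\nabla\mathcal L(\Theta^\star)\|^2$. If $m\ge1$, then $t_m\le\sqrt N$, and so $\mathbb E\sum_{j<m}\tau t_j\|g_j\|^2\le8$. Also $\sum_{j<m}\tau/t_j\le2\ln(t_m/t_0)$. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_{j<m}\tau\|g_j\|\Big)^2\le16\ln\frac{t_m}{t_0}. \tag{11}$$

This also holds trivially if $m=0$.

Let $\Delta_j=\|\Theta^{r_0+j}-X^j\|$ and $y_j=\|\nabla\mathcal L(\Theta^{r_0+j})-g_j\|$. By Lemma 6, (7) and Cauchy–Schwarz,

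$$\Delta_{j+1}\le\sqrt{\Delta_j^2-\tau y_j^2}+\frac{\tau^2}2\big(y_j+\|g_j\|\big)\le\sqrt{1+\frac{\tau^3}4}\;\Delta_j+\frac{\tau^2}2\|g_j\| .$$

Since $\tau^3m\le1$, the product of the growth factors is at most $e^{1/8}$. With (11), this gives

$$\mathbb E\Delta_m^2\le C\Big(\frac1{\sqrt N}+\tau^2\ln\frac{t_m}{t_0}\Big).$$

Smoothness and $\|\nabla F\|^2\le2\mathcal E$ imply $\mathcal E(\Theta^R)\le2\mathcal E(X^m)+\Delta_m^2$. Together with (10),

$$\mathbb E\,\mathcal E(\Theta^R)\le C\Big(\frac1{\sqrt N}+\frac1{t_m}+\tau^2\ln\frac{t_m}{t_0}\Big).$$

Put $x=1/(\tau^2\Lambda)$. Then $t_m/t_0\le1+5x$ and $1/t_m\le2N^{-1/2}+5\tau^2\min\{1,x\}$. Both $\ln(1+5x)$ and $\min\{1,x\}$ are at most $5\ln(1+x)$. This proves part (a).

### B.3 The lower bound

Suppose first that $\tau\ge1/N$. Theorem 1(a) then supplies the second term of $\varepsilon^\star$. If $\tau<1/N$, that term is at most $\tau<N^{-1/2}$, because $\ln(1+x)\le\sqrt x$. In both cases it remains to obtain the term $N^{-1/2}$.

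Let $\theta_1$ be a scalar, and take

$$f(\Theta;z)=\tfrac14z\theta_1+\tfrac12(|\theta_1|-1)_+^2+\tfrac12\sum_{k\ge2}\|\theta_k\|^2,\qquad z\in\{\pm1\},\quad \mathbb Ez=-\frac1{4\sqrt N}.$$

A1 and A2 hold, and the level set has bounded diameter. The law of the training set has relative entropy at most $1/16$ with respect to unbiased signs. By Pinsker's inequality, the sample mean is nonnegative with probability at least $1/2-\sqrt{1/32}>0.3$.

On this event, the local update of $\theta_1$ is a nondecreasing map that sends $0$ to a nonpositive number. All iterates and their convex combinations then have $\theta_1\le0$. Their excess risk is at least $1/(16\sqrt N)$. Taking the worse of the two problems proves part (b). ∎

For the round bound in Remark 2, replace $z/4$ by the constant $-\epsilon$, where $\epsilon=1/(2+2\tau R)$. Each round increases $\theta_1$ by at most $\tau\epsilon$. So $\theta_1\le1/2$ during the first $R$ rounds, and every convex combination of those iterates has excess risk at least $\epsilon/2$.
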